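# WHEN SPARSE BROYDEN METHODS TERMINATE ON LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unit steps and no breakdown, Broyden's rank-one methods solve $n$ nonsingular linear equations in at most $2n$ steps. We determine the sparsity patterns for which Schubert's sparse method also terminates. If every irreducible diagonal block of the pattern is full, it takes at most $2w$ steps, and exactly $2w$ for almost all starting data, where $w$ is the largest number of variables in a chain of blocks. For every other pattern, and every nonsingular coefficient matrix, almost no run reaches the solution. The same condition decides whether local multistep quadratic convergence holds for all smooth nonsingular problems with the pattern. The negative results come from a converse of Gay's theorem. On an irreducible pattern, consider a secant correction that is linear in the secant residual, with coefficients rational and homogeneous in the current step. It can give termination on a set of positive measure only if it has rank one.

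**Key words.** Broyden's method, Schubert's method, sparse quasi-Newton methods, finite termination.

**AMS(MOS) subject classifications.** 65H10, 65F10, 65F50

## 1. Introduction.

In 1970, Schubert [11] adapted Broyden's method [1] to systems $g(x^*)=0$ with a sparse Jacobian matrix; see also [2]. The *pattern* is the set of positions in which the Jacobian may be nonzero. We order the equations so that it contains the diagonal, and write $\mathcal A$ for the space of $n\times n$ matrices that vanish outside it. Starting from $x_0$ and $B_0\in\mathcal A$, the iteration is

$$B_ks_k=-g_k,\qquad x_{k+1}=x_k+s_k,\qquad B_{k+1}=B_k+L_{s_k}(y_k-B_ks_k),$$

where $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. Let $s^{(i)}$ be $s$ with the components outside the pattern of row $i$ set to zero. In Schubert's method, row $i$ of the correction $L_s(r)$ is

$$r_i\,\frac{s^{(i)T}}{s^{(i)T}s^{(i)}},$$

or zero if $s^{(i)}=0$. For the full pattern this is Broyden's "good" method.

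More generally, we call $L$ a *linear update* if

1. $r\mapsto L_s(r)$ is a linear map into $\mathcal A$ with $L_s(r)s=r$, and
2. its coefficients are rational functions of $s$, homogeneous of degree $-1$.

Schubert's update is of this kind, as is the least-change secant update [3] for any fixed inner product on $\mathcal A$. We say that $L$ has *rank one* if $L_s(r)=r\,v(s)^T$. A run *breaks down* if it meets a singular $B_k$, or a nonzero step at which $L$ is undefined.

For rank-one updates the following is known [4].

**THEOREM 1.1.** *(Gay) Let $g(x)=Ax-b$ with $A$ nonsingular, and let $B_{k+1}=B_k+(y_k-B_ks_k)v_k^T$ with $v_k^Ts_k=1$. If every $B_k$ is nonsingular, then $g_k=0$ for some $k\le 2n$.*

Gay deduced that the good method is locally $2n$-step Q-quadratically convergent. His results were extended to rectangular systems by Gerber and Luk [5] and sharpened for partly linear systems by Mannel [6], in both cases for rank-one updates. For Schubert's method, Marwil [7] proved local Q-superlinear convergence.

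O'Leary [8] explained Theorem 1.1. A rank-one update multiplies the error matrix on the right by a projector. A left null vector therefore survives all later updates, and the residuals are confined to nested subspaces. Schubert's update multiplies each row by its own projector, so the argument does not carry over. This leaves open whether termination is lost or only delayed, and for which patterns. We know of no earlier answer, and our aim is to give one, for unit steps and exact arithmetic. Section 3 treats all linear updates on irreducible patterns, and §§4–5 treat Schubert's method on all patterns.

## 2. The Character of a Single Step.

Until §5, $g(x)=Ax-b$ with $A\in\mathcal A$ nonsingular. Put $E_k=A-B_k$. O'Leary's matrix $F_k=I-AB_k^{-1}=-E_kB_k^{-1}$ has the same left null vectors as $E_k$.

We call $(E_k,g_k)$ the *state*. Choosing $(x_0,B_0)$ is equivalent to choosing $(E_0,g_0)$. One step is the rational map $\Phi:(E,g)\mapsto(E_+,g_+)$ given by

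$$s=-(A-E)^{-1}g,\qquad g_+=Es,\qquad E_+=E-L_s(g_+).\tag{2.1}$$

Since $E_+s=0$, every error matrix after the first is singular. The step is easy to undo.

**LEMMA 2.1.** *Let $Es=0$, where $s\ne0$ and $L_s$ is defined, and let $\gamma\ne0$. Put*

$$E_-=E+\gamma L_s(g),\qquad g_-=g-As/\gamma .$$

*If $A-E_-$ is nonsingular, then $\Phi(E_-,g_-)=(E,g)$, and the step taken is $s/\gamma$.*

*Proof.* We have $E_-s/\gamma=g$, so $(A-E_-)s/\gamma=-g_-$. Also $L_{s/\gamma}=\gamma L_s$. $\square$

A state can occur at a step $k\ge2$ only if it has a predecessor with $E_-$ singular. We therefore look for nonzero roots of

$$p(\gamma)=\det\bigl(E+\gamma L_s(g)\bigr).$$

The adjugate of $E$ has the form $sz^T$ with $z^TE=0$, and $z\ne0$ when $E$ has rank $n-1$. Hence

$$p(0)=0,\qquad p'(0)=z^TL_s(g)s=z^Tg.\tag{2.2}$$

For a rank-one update $p$ is linear, so a nonzero root forces $z^Tg=0$. This is the first of O'Leary's orthogonality relations. If $p$ has higher degree, it will in general have a nonzero root with no condition on $g$. We show next that the set of reachable states then stops shrinking after the first step, and that on an irreducible pattern this happens for every linear update that does not have rank one.

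## 3. The Behavior on Irreducible Patterns.

The graph of the pattern has an arc $i\to j$ for each position $(i,j)$. In this section $n\ge2$ and the pattern is *irreducible*, that is, its graph is strongly connected.

Let $\Lambda\in\mathcal A$ have $-1$ in each off-diagonal position of the pattern, and zero row sums. By the Perron–Frobenius theorem, $\Lambda$ has rank $n-1$ and a positive left null vector, and $(I+\Lambda)^{-1}$ is positive. Thus, if $s$ has no zero component,

$$\text{any } n-1 \text{ rows of } \Lambda\,\mathrm{diag}(s)^{-1} \text{ form a basis of } \{f^T: f^Ts=0\}.\tag{3.1}$$

In the next three lemmas we use complex scalars and the Zariski topology. Let $\mathcal D$ be the set of singular matrices in $\mathcal A$. The first lemma is classical.

**LEMMA 3.1.** *(Frobenius) The determinant is an irreducible polynomial on $\mathcal A$. Hence $\mathcal D$ is an irreducible hypersurface.*

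*Proof.* The determinant has degree one in each diagonal entry $x_{ii}$ and contains their product. A factorization into two nonconstant forms would therefore divide the diagonal entries into two nonempty classes.

Take a simple cycle of the graph that meets both classes. Put 1 on its arcs and in the diagonal positions outside it, and 0 in the other off-diagonal positions. The determinant becomes $\prod x_{ii}\pm1$, with the product taken over the cycle. This is not a product of polynomials in two disjoint nonempty sets of its variables. $\square$

**LEMMA 3.2.** *Let $s$ have no zero component, and let $L_s$ be defined. Suppose that $p$ has degree at most one for every $g$ and every $E\in\mathcal A$ with $Es=0$. Then $L_s(r)=rv^T$ for some $v$.*

*Proof.* Any $X\in\mathcal A$ can be written as $E+L_s(g)$ with $g=Xs$ and $Es=0$. Let $\ell_{ij}^T$ be row $j$ of $L_s(e_i)$, where $e_i$ is the $i$th unit vector. Let $X[j,\ell]$ be $X$ with row $j$ replaced by $\ell^T$. The equation $p(1)=p'(1)$ reads

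$$\det X=\sum_{i,j}(Xs)_i\,\det X[j,\ell_{ij}].$$

For $i\ne j$, the $(i,j)$ term is the only one of degree two in row $i$ of $X$ and degree zero in row $j$. So $\det X[j,\ell_{ij}]$ vanishes identically. Taking $X=\Lambda\,\mathrm{diag}(t)^{-1}$ and using (3.1), we find $\ell_{ij}^Tt=0$ for every $t$ without zero components. Thus $\ell_{ij}=0$, and row $i$ of $L_s(r)$ is $r_iv_i^T$, where $v_i=\ell_{ii}$ and $v_i^Ts=1$.

To show that the $v_i$ are equal, rescale the rows of $\Lambda\,\mathrm{diag}(s)^{-1}$ by positive factors to obtain a matrix $E$ whose rows satisfy $f_1^T+\dots+f_n^T=0$. For a set $J$ of indices, let $\Delta_J$ be the determinant of $E$ with $f_i$ replaced by $v_i$ for each $i\in J$. Then

$$p(\gamma)=\sum_J\gamma^{|J|}\Delta_J\prod_{i\in J}(g)_i ,$$

so $\Delta_J=0$ whenever $|J|\ge2$.

By (3.1), the vectors $f_1,\dots,f_{n-1},v_n$ form a basis, and

$$v_i=v_n+\sum_{j<n}a_{ij}f_j,\qquad i<n,$$

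for some numbers $a_{ij}$. We compute the determinants in this basis, for distinct $i,j<n$. The set $J=\{i,n\}$ gives $a_{ii}=0$. The set $J=\{i,j,n\}$ then gives $a_{ij}a_{ji}=0$. Finally $J=\{i,j\}$ gives

$$0=\det\begin{pmatrix}0&a_{ij}&1\\ a_{ji}&0&1\\ -1&-1&0\end{pmatrix}=-(a_{ij}+a_{ji}).$$

Hence every $a_{ij}$ is zero. $\square$

A rational map is *dominant* if its image is dense. A composition of dominant rational maps between irreducible varieties is defined on a dense open set and is dominant.

**LEMMA 3.3.** *If $L$ does not have rank one, then $\Phi$ is a dominant rational map from $\mathcal D\times\mathbb C^n$ to itself, and hence also from $\mathcal A\times\mathbb C^n$ to $\mathcal D\times\mathbb C^n$.*

*Proof.* Let $\mathcal W$ be the set of pairs $(E,s)$ with $E\in\mathcal A$, $Es=0$, and no component of $s$ zero. These are the pairs $(E'\,\mathrm{diag}(s)^{-1},s)$ in which $E'\in\mathcal A$ has zero row sums. So $\mathcal W$ is irreducible, of dimension $\dim\mathcal A$.

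By (3.1), $E$ has rank $n-1$ on a dense open subset of $\mathcal W$, and there it determines $s$ up to a factor. The projection $\mathcal W\to\mathcal D$ thus has an image of dimension $\dim\mathcal A-1$. By Lemma 3.1 it is dominant.

The coefficients of $p$ are rational functions on $\mathcal W\times\mathbb C^n$. The coefficient of $\gamma$ is not identically zero, by (2.2). Some higher coefficient is not identically zero, by Lemma 3.2. Therefore, for a dense set of states $(E,g)\in\mathcal D\times\mathbb C^n$, there are a null vector $s$ and a number $\gamma\ne0$ such that $E_-=E+\gamma L_s(g)$ is singular.

Fix such a state. For all but finitely many $\tau\ne0$, the matrix $A-\tau E_-$ is nonsingular. Lemma 2.1, applied to $\tau E$ and $\tau\gamma$, shows that $(\tau E,g)$ is then the image of a state in $\mathcal D\times\mathbb C^n$. So $(E,g)$ lies in the closure of the image. $\square$

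These lemmas give a converse of Gay's theorem.

**THEOREM 3.4.** *Let the pattern be irreducible, let $A\in\mathcal A$ be nonsingular, and let $L$ be a linear update that does not have rank one. Then for almost every $(x_0,B_0)\in\mathbb R^n\times\mathcal A$, the iteration never breaks down and $g_k\ne0$ for all $k$.*

*Proof.* By Lemma 3.3, $\Phi^k$ is a dominant rational map to $\mathcal D\times\mathbb C^n$ for every $k\ge1$. Outside a proper algebraic set of initial states, the first $k$ steps are therefore defined and $g_k\ne0$. The real points of countably many such sets have measure zero. $\square$

A correction $rv^T$ lies in $\mathcal A$ for all $r$ only if $v$ is supported on full columns of the pattern. If there is no full column, as for tridiagonal matrices with $n\ge4$, the theorem applies to *every* linear update. Schubert's update has rank one only if all rows have the same pattern, so the theorem applies to it on every irreducible pattern except the full one.

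Imposing symmetry has the same effect, even on full matrices.

**THEOREM 3.5.** *Replace $\mathcal A$ by the space of symmetric matrices with a given symmetric irreducible pattern, $n\ge2$. Then the conclusion of Theorem 3.4 holds for every nonsingular $A\in\mathcal A$ and every linear update into $\mathcal A$.*

*Proof.* In Lemma 3.1 use a cycle of length two. In Lemma 3.3 parametrize $\mathcal W$ by $\mathrm{diag}(s)^{-1}E'\,\mathrm{diag}(s)^{-1}$. It remains to replace Lemma 3.2.

Given $s$ with no zero component, choose a nonsingular diagonal $X$ with $s^TXs=0$. Put $g=Xs$ and $E=X-L_s(g)$. By symmetry $z$ is a multiple of $s$, so $p(0)=p'(0)=0$. But $p(1)=\det X\ne0$, so $p$ has degree at least two. $\square$

This covers the Powell symmetric Broyden update [9] and Toint's sparse version of it [12]. Since $y=As$ and $A$ is fixed, it also covers DFP with unit steps, which Powell [10] analyzed in two variables.

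## 4. Reducible Patterns.

We now consider Schubert's method on an arbitrary pattern. The *blocks* are the strongly connected components of the graph. A block $C$ is *full* if the pattern contains $C\times C$. It *depends* on another block $C'$ if the pattern meets $C\times C'$, and its *ancestors* are the blocks on which it depends directly or indirectly. Define

$$w(C)=|C|+\max\{w(C'): C \text{ depends on } C'\},\qquad w=\max_C w(C),$$

where an empty maximum is zero. Thus $w\le n$ is the largest number of variables in a chain of blocks.

A superscript $C$ selects the rows in $C$, and $CC$ selects the diagonal block. The matrices in $\mathcal A$ are block triangular, so the iteration on a block is influenced only by its ancestors.

We need the sharpness of the bound $2n$ (compare [4]) in the following form.

**LEMMA 4.1.** *For the full pattern, and $(E_0,g_0)$ outside a proper algebraic set, there is no breakdown and none of $s_0,\dots,s_{2n-1}$ has a zero component.*

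*Proof.* Multiplying $A$, $B_0$ and $g_0$ on the left by $A^{-1}$ does not change the steps, so let $A=I$. We run backward from the state $(0,0)$ by Lemma 2.1, each time taking $\gamma$ so small that $I-E_-$ is nonsingular.

Let $W_j=\mathrm{span}(e_1,\dots,e_j)$, and suppose that $g$ and the range of $E$ lie in $W_{j-1}$. Then $E$ has a null vector in $W_j$. A backward step along it keeps the range in $W_{j-1}$ and leaves the residual in $W_j$. So there is again a null vector in $W_j$, and after a second backward step the range and the residual both lie in $W_j$.

Doing this for $j=1,\dots,n$ produces a run with $2n$ nonzero steps. Hence $s_0,\dots,s_{2n-1}$ are defined and nonzero as rational functions of $(E_0,g_0)$. The method commutes with permutations of the coordinates, so each of their components is nonzero as well. $\square$

The next lemma shows that the state of a block remains generic for as long as its ancestors are moving.

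**LEMMA 4.2.** *Fix the steps taken by the ancestors of a block $C$. Suppose that for each $k<m$ the pattern has a position $(i,j)$ with $i\in C$, $j\notin C$ and $(s_k)_j\ne0$. Then for $k\le m$, $(E_k^C,g_k^C)$ is a dominant rational function of $(E_0^C,g_0^C)$, as a map of the linear space of such pairs to itself.*

*Proof.* Step $k<m$ is given by a rational map wherever $B^{CC}$ is nonsingular and $s^C$ has no zero component. It suffices to show that its image contains a Euclidean open set.

Take a target $(E^C,g^C)$ close to the following pair: $g^C=0$, the diagonal block is $\epsilon(I+\Lambda)$ with $\Lambda$ formed for $C$, and the only other nonzero entry is in position $(i,j)$. The components of $s$ in the ancestors are given, so the equation $E^Cs=0$ determines $s^C$. This vector is close to a nonzero multiple of a column of $(I+\Lambda)^{-1}$, and hence has no zero component. Put

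$$E_-^C=E^C+L_s(g)^C,\qquad g_-^C=g^C-(As)^C .$$

For small $\epsilon$ and small $g^C$, the matrix $A^{CC}-E_-^{CC}$ is nonsingular. As in Lemma 2.1, $(E_-^C,g_-^C)$ is mapped to the target. $\square$

**THEOREM 4.3.** *Apply Schubert's method to $Ax=b$, with $A\in\mathcal A$ nonsingular.*

1. *If every block is full, each run that does not break down reaches the solution in at most $2w$ steps. For almost every $(x_0,B_0)$ there is no breakdown, and exactly $2w$ steps are taken.*
2. *If some block is not full, then for almost every $(x_0,B_0)$ no iterate is the solution.*

*Proof.* We treat the blocks in order of dependence. Let $C$ be a block whose ancestors are all full, and let $m=2w(C)-2|C|$. Assume inductively that each ancestor $C'$ has two properties:

(a) Barring breakdown, $g_k^{C'}=0$ and $s_k^{C'}=0$ for $k\ge2w(C')$.

(b) For almost all data, every $B_k^{C'C'}$ is nonsingular, and $s_k^{C'}$ has no zero component for $k<2w(C')$.

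By (a), from step $m$ on the pair $(E_k^{CC},g_k^C)$ follows Schubert's method for $A^{CC}$ alone. If $C$ is full, this is Broyden's good method, and Theorem 1.1 gives (a) for $C$.

By (b), Lemma 4.2 applies for almost all data on the ancestors. Fix such data. For almost every $(E_0^C,g_0^C)$ and all $k\le m$, the matrix $B_k^{CC}$ is then nonsingular, $g_k^C\ne0$, and $s_k^C$ has no zero component. Moreover, $(E_m^{CC},g_m^C)$ almost always avoids any prescribed countable union of proper algebraic sets.

If $C$ is full, we prescribe the exceptional set of Lemma 4.1, and Fubini's theorem gives (b) for $C$. When all blocks are full, this proves part 1.

Otherwise there is a block $C$ that is not full but has only full ancestors. For it we prescribe the exceptional sets in the proof of Theorem 3.4. Then almost always $g_k^C\ne0$ for every $k$, which proves part 2. $\square$

In practice $B_0$ is often a fixed matrix such as $I$. This does not restore termination.

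**COROLLARY 4.4.** *Fix $x_0$ and a nonsingular $B_0\in\mathcal A$. If some block is not full, then for almost every $(A,b)\in\mathcal A\times\mathbb R^n$, Schubert's method never reaches the solution.*

*Proof.* Fix $k$, and suppose first that the pattern is irreducible. Let $\Phi_0$ be the map (2.1) with its first equation replaced by $s=-B_0^{-1}g$. Lemmas 2.1 and 3.3 hold for $\Phi_0$, with $g_-=-B_0s/\gamma$. So there is a real state $(\bar E,\bar g)$ from which $k$ steps of $\Phi_0$ have all $s^{(i)}\ne0$ and end with a nonzero residual.

Take $A=B_0+\tau\bar E$ and $g_0=\bar g$. By homogeneity and induction on $j\le k$, as $\tau\to0$ we have

$$B_j\to B_0,\qquad (E_j/\tau,\ g_j/\tau^j)\to\Phi_0^j(\bar E,\bar g).$$

Thus $g_k\ne0$ for small $\tau\ne0$.

For a general pattern, place this example in a block $C$ that is not full, and let $E_0$ and $g_0$ vanish elsewhere. The ancestors of $C$ do not move, so $C$ runs by itself. The first $k$ states are continuous in the data at this point: the rows in $C$ have $s^{(i)}\ne0$, and the other rows of $E$ stay small because the update projects them orthogonally. Hence $g_k\ne0$ on a Euclidean open set of $(A,b)$.

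By induction on the step, outside a proper algebraic set each test $s_j^{(i)}=0$ or $\det B_j=0$ has a fixed outcome, and $g_k$ is a single rational function. We have shown that this function is not zero. $\square$

## 5. Nonlinear Systems and the Rate of Convergence.

The same condition on the pattern decides whether Gay's rate of convergence extends to Schubert's method. Write $d_k=x_k-x^*$. For the positive result we apply Gay's comparison with a linear problem [4] to one block at a time.

**THEOREM 5.1.** *Let every block be full. Suppose that near a zero $x^*$ the Jacobian of $g$ is Lipschitz continuous and lies in $\mathcal A$, and that $A=g'(x^*)$ is nonsingular. There is a constant $K$ such that, for $(x_0,B_0)\in\mathbb R^n\times\mathcal A$ close enough to $(x^*,A)$, Schubert's method satisfies*

$$\|d_{k+2w}\|\le K\|d_k\|^2,\qquad k=0,1,\dots.$$

*Proof.* We use the standard local result [7]: for any $\theta>0$, all sufficiently close starting data give $\|B_j-A\|_F\le\theta$ and $\|d_{j+1}\|\le\theta\|d_j\|$ for every $j$. Fix a small $\theta$ and an index $k$, and put $\eta=\|d_k\|$. Constants below depend only on $g$ and the pattern.

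We show by induction over the blocks that $d_j^C=O(\eta^2)$ for all $j\ge k+2w(C)$. Let $m=k+2w(C)-2|C|$. For $j\ge m$, the errors and steps in the ancestors of $C$ are $O(\eta^2)$, and $g_j=Ad_j+O(\eta^2)$. Dropping the superscripts $C$ and $CC$, we obtain

$$B_js_j=-Ad_j+O(\eta^2),\qquad B_{j+1}=B_j+(A-B_j)\Pi_j+O(\eta^2/\|s_j\|).\tag{5.1}$$

Here $\Pi_j$ is the orthogonal projector onto $s_j$, and the second relation assumes $s_j\ne0$. It holds because the denominator in each row of the update is $\|s_j\|^2+\sigma^2$ with $0\le\sigma=O(\eta^2)$, and $\sigma^2/(\|s_j\|^2+\sigma^2)\le\sigma/\|s_j\|$.

The first relation gives $\|d_{j+1}\|\le\frac14\|d_j\|+K_1\eta^2$ for some constant $K_1$. It is therefore enough to find one $l\in[m,m+2|C|]$ with $d_l=O(\eta^2)$.

Run Broyden's good method on the linear problem $Ad=0$ from $(d_m,B_m)$, marking its quantities with hats. Since $\|\hat B_j-A\|_F$ does not increase, the $\hat B_j^{-1}$ are bounded. Let $l\ge m$ be the first index at which $\hat d_l=0$ or $\|d_l\|\le4K_1\eta^2$. By Theorem 1.1, $l\le m+2|C|$. For $m\le j<l$ we have

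$$\|d_{j+1}\|\le\tfrac12\|d_j\|\le\|s_j\|.$$

We claim that

$$\|d_j-\hat d_j\|+\|B_j-\hat B_j\|\,\|d_j\|=O(\eta^2),\qquad m\le j\le l.$$

This is clear for $j=m$. If it holds for some $j<l$, then (5.1) gives $s_j-\hat s_j=O(\eta^2)$, and so

$$\|\Pi_j-\hat\Pi_j\|\le\|s_j-\hat s_j\|/\|s_j\|=O(\eta^2/\|d_j\|).$$

By (5.1) again, $B_{j+1}-\hat B_{j+1}=O(\eta^2/\|d_j\|)$, and the claim follows for $j+1$. Either alternative in the definition of $l$ now gives $d_l=O(\eta^2)$. $\square$

For all other patterns the conclusion fails, for any number of steps and already on linear equations.

**THEOREM 5.2.** *Suppose that some block is not full. For almost every $A\in\mathcal A$ and every $b$, there are starting data arbitrarily close to $(x^*,A)$ for which Schubert's method on $Ax=b$ satisfies*

$$\lim_{k\to\infty}\|d_k\|^{1/k^2}=\rho\quad\text{for some }\rho\in(0,1).$$

*Such a run has R-order one and is not $m$-step Q-quadratically convergent for any $m$.*

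*Proof.* Taking $E_0$ and $g_0$ to vanish outside a block that is not full, we may assume that the pattern is irreducible. Two of its rows, say the first two, have different patterns. We let $E_0$ and $g_0$ vanish outside these rows, and then so do all $E_k$, $g_k$ and $y_k$. We regard $g_k$ and $y_k$ as vectors in $\mathbb R^2$.

Let $Z$ consist of the first two columns of $A^{-1}$, so that $s_k=Zy_k$. Define $D_i$ by $D_is=s^{(i)}$, and put $M_i=Z^TD_iZ$ for $i=1,2$.

We first check that for almost every $A$ the matrices $M_1,M_2$ are positive definite and not proportional. These are Zariski open conditions, so one example suffices. Take $A=\Lambda+e_1e_1^T$. A vector $x$ in the range of $Z$ with $D_ix=0$ is annihilated by $n-1$ rows of $\Lambda$. It is therefore constant, and hence zero. So both $M_i$ are positive definite. The range of $Z$ contains the constant vectors, so no row of $Z$ vanishes. Now rescale a column of $A$ that belongs to the pattern of just one of the two rows. This changes one $M_i$ by a matrix of rank one and leaves the other fixed, so it destroys any proportionality.

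Let $G_k$ be the $2\times2$ matrix formed by the first two rows of $E_kZ$. Then $\det B_k=\det A\,\det(I-G_k)$, and

$$(I-G_k)y_k=-g_k,\qquad g_{k+1}=G_ky_k .$$

The update multiplies row $i$ of $G_k$ on the right by $I-y_ky_k^TM_i/(y_k^TM_iy_k)$. Since each $D_iZ$ has rank two, every small $G_0$ arises from a small $E_0$.

Write $u(t)=(t,1)^T$, and consider a state of the form

$$G=\beta\,u(c)\,(-1,\ a),\qquad y=\xi\,u(t).$$

Put $\delta=t-a$ and $\epsilon=c-t$. Then $\det(I-G)=1+\beta(\delta+\epsilon)$ and $g_+=-\beta\xi\delta\,u(c)$. The update of row $i$ turns $(-1,\ a)$ into $\mu_i(-1,\ t)$, where

$$\mu_i=\frac{u(a)^TM_iu(t)}{u(t)^TM_iu(t)},$$

as one sees by applying both to $u(t)$ and $u(a)$. So $G_+$ has the same form as $G$, with

$$a_+=t,\qquad \beta_+=\beta\mu_2,\qquad c_+=c\,\mu_1/\mu_2 .$$

The equation $(I-G_+)y_+=-g_+$ becomes

$$\xi_+\bigl(u(t_+)+\beta_+\delta_+u(c_+)\bigr)=\beta\xi\delta\,u(c).$$

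For small $\delta$ and $\epsilon$ its solution is

$$\delta_+=\frac{\epsilon}{1+\beta_+(c_+-c)},\qquad \epsilon_+=(c_+-c)(1+\beta_+\delta_+),\qquad \xi_+=\frac{\beta\xi\delta}{1+\beta_+\delta_+}.$$

Expanding $\mu_1/\mu_2$ about $a=t$ gives

$$\delta_+=\epsilon\,\bigl(1+O(|\delta|)\bigr),\qquad \epsilon_+=\delta\,\bigl(\lambda(t)+O(|\delta|+|\epsilon|)\bigr),\qquad \beta_+=\beta\,\bigl(1+O(|\delta|)\bigr),$$

where

$$\lambda(t)=-\frac t2\,\frac{d}{dt}\log\frac{u(t)^TM_1u(t)}{u(t)^TM_2u(t)} .$$

The rational function $\lambda$ vanishes at $0$. It does not vanish identically, because $M_1$ and $M_2$ are not proportional. Choose $t_0$ with $0<|\lambda(t_0)|<1$, and choose $\delta_0,\epsilon_0,\beta_0,\xi_0$ small and nonzero.

While $t_k$ stays near $t_0$, the numbers $\delta_k$ and $\epsilon_k$ remain nonzero and contract by a fixed factor every two steps. Since $t_{k+1}-t_k=\delta_{k+1}$, the $t_k$ do stay near $t_0$. Hence $t_k\to t_\infty$ with $0<|\lambda(t_\infty)|<1$, the $\beta_k$ have a nonzero limit, and $\delta_{k+2}/\delta_k\to\lambda(t_\infty)$. Consequently

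$$\log|\delta_k|\sim\tfrac k2\log|\lambda(t_\infty)|,\qquad \log|\xi_k|\sim\tfrac{k^2}4\log|\lambda(t_\infty)| .$$

The formula for $g_+$ now gives the result, with $\rho=|\lambda(t_\infty)|^{1/4}$. $\square$

## 6. Concluding Notes.

Using correct information about zeros can destroy termination. On a tridiagonal system with $n\ge3$, Broyden's good method almost always finishes in $2n$ steps, while Schubert's method almost never finishes. On an arrowhead pattern with $n\ge3$, Schubert's method again fails to terminate, although correcting only the full column is a sparse update to which Theorem 1.1 applies.

The proof of Theorem 3.4 uses only that $B_0-A\in\mathcal A$, so $A$ may have known nonzero entries outside the pattern. It also allows a different linear update at each step, provided that none has rank one.

Our results do not cover line searches, updates that remember earlier steps, or updates whose coefficients depend on $B_k$. Some restriction of the last kind is necessary: the symmetric rank-one update is not linear in our sense, and it terminates on symmetric systems when it does not break down.

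The runs constructed in Theorem 5.2 form a set of measure zero. We have not determined the rate of a typical nonterminating run.
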